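\documentclass[final]{siamltex}
\usepackage{cite}
\usepackage{amssymb,amsfonts,amsmath}

\def\R{\mathbb{R}}
\def\dO{{\partial\Omega}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cK{{\cal K}}
\def\cM{{\cal M}}
\def\eps{\varepsilon}

\title{Optimal partitions and the high voltage limit of a thermistor with vanishing conductivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The steady thermistor problem with convective cooling and finitely many electrodes is studied in any dimension $d\geq2$, in the limit where a nonincreasing conductivity tends to infinity below a critical temperature and to zero above it. This includes the high voltage limit of subcritical states for a fixed vanishing conductivity. It is proved that, along subsequences, the states converge to an energy minimizing harmonic map into a tree, and that the dissipated power has a finite positive limit. If the device is cooled only through its electrodes, the limit is a unique optimal partition, independent of the conductivity law and of the electrode potentials, and the limit of the optimal cooling problem is identified. For two electrodes and Lipschitz conductivities a converse is proved: every strict local minimizer of the limit energy whose phases are attached to their electrodes is a limit of steady states. As a consequence, suitably cooled cylinders have arbitrarily many steady states.
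\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{HIGH VOLTAGE LIMIT OF A THERMISTOR}{HIGH VOLTAGE LIMIT OF A THERMISTOR}

\section{Introduction}\label{intro}
A thermistor with a positive temperature coefficient is a ceramic resistor that conducts well when cold and almost stops conducting above a critical temperature $u_*$. Connected to a strong voltage source, it heats up until it throttles its own current, and then draws a power that hardly depends on the voltage. Current limiters and self-regulating heaters operate in this regime. Our aim is to describe the steady states of such a device when it has an arbitrary shape.

The temperature $u$ and the electric potential $\varphi$ satisfy
\begin{equation}\label{prob}
\begin{aligned}
\nabla\cdot(\sigma(u)\nabla\varphi)=0,\qquad \Delta u+\sigma(u)|\nabla\varphi|^2&=0 &&\text{in }\Omega,\\
\frac{\partial u}{\partial n}+\beta(u-u_1)&=0 &&\text{on }\dO,\\
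\varphi=a_i\ \text{ on }\Gamma_i,\qquad \frac{\partial\varphi}{\partial n}&=0 &&\text{on }\dO\setminus\Gamma .
\end{aligned}
\end{equation}
Here $\Gamma=\Gamma_1\cup\dots\cup\Gamma_k$ is the union of the electrodes and $u_1$ is the ambient temperature. The heat transfer coefficient $\beta$ is a nonzero element of $U_\cM:=\{\beta\in L^\infty(\dO):0\leq\beta\leq\cM\}$. The following conditions are assumed throughout.
\begin{remunerate}
\item $\Omega\subset\R^d$, $d\geq2$, is a bounded connected Lipschitz domain.
\item $\Gamma_1,\dots,\Gamma_k$, $k\geq2$, are disjoint compact subsets of $\dO$ of positive surface measure, and $a_1<\dots<a_k$ are constants.
\item $u_1\geq0$ and $\bar u_1:=\|u_1\|_{L^\infty(\dO)}<u_*<\infty$. We put $\omega:=u_*-u_1$.
\item The conductivity runs through a sequence of continuous nonincreasing functions $\sigma_n:[0,\infty)\to[0,\infty)$ with
\begin{equation}\label{switch}
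\sigma_n(s)\to\infty\ \text{ for } s<u_*,\qquad \sigma_n(s)\to0\ \text{ for } s>u_* .
\end{equation}
\end{remunerate}
The main example is $\sigma_n=V_n^2\sigma$, where $V_n\to\infty$ and $\sigma$ is a fixed law that is positive below $u_*$ and zero above. It describes one material under the growing potentials $V_na_i$, the physical potential being $V_n\varphi$. Steep laws that never vanish, such as $\sigma_n(s)=e^{n(u_*-s)}$, are covered as well.

Existence of steady states for uniformly positive $\sigma$, and uniqueness for small data, are due to Howison, Rodrigues and Shillor \cite{HRS}. Chen \cite{Che} treated nonuniformly elliptic cases. Cimatti \cite{Cim2} studied the Robin problem and gave one-dimensional nonexistence and nonuniqueness results. Our starting point is the paper of Hrynkiv and Koshkin \cite{HK}, who take $\beta$ as a control for a thermistor with vanishing conductivity. They assume a small applied potential and prescribe the temperature on part of the boundary, and their analysis rests on keeping $u$ away from $u_*$. In the limit \eqref{switch} this separation is lost.

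The closest earlier result on the critical regime is that of Chen and Friedman \cite{CF}, who described the set $\{\sigma(u)=0\}$ under special Dirichlet and Neumann conditions. For two isothermal electrodes and an otherwise insulated boundary, the substitution of Diesselhorst \cite{Die} expresses $u$ and $\varphi$ through a single harmonic function; see also \cite{Cim1}. Fowler, Frigaard and Howison \cite{FFH} analyzed steep conductivity laws by formal asymptotics in one dimension. With convective cooling, or with three electrodes, the reduction to one harmonic function is in general unavailable, and we know of no earlier description of the limit.

We show that the body splits into cold phases, each at a constant potential $a$. If $w_a$ denotes $u_*-u$ in the phase $a$, extended by zero, then $W=(w_a)$ is an energy minimizing map into a star-shaped tree (Theorem \ref{main}). Although \eqref{prob} is not variational, its limit is governed by the energy
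\begin{equation}\label{energy}
E(W)=\int_\Omega|\nabla w|^2\,dx+\int_\dO\beta\,(w-\omega)^2\,ds,\qquad w=\sum_a w_a .
\end{equation}
The dissipated power converges to a positive constant, so that between two electrodes the current is asymptotically \emph{inversely} proportional to the voltage. In general these statements hold along subsequences, and we exclude the trivial limit $W=0$ only if some electrode is cooled. If $\beta=0$ off the electrodes, then $W$ is the unique minimizer of $E$, and all steady states converge to it, whatever the $\sigma_n$ and the $a_i$ are (Theorem \ref{unique}). In that case we also find the limit of the optimal control problem for the objective functional of \cite{HK},
\begin{equation}\label{cost}
J(\beta,u)=\int_\Omega u\,dx+\int_\dO\beta^2\,ds .
\end{equation}
For two electrodes, Lipschitz $\sigma_n$ and general $\beta$, every strict local minimizer of $E$ whose phases are attached to their electrodes does occur as a limit (Theorem \ref{converse}). Hence the control-to-state map, which is used in \cite{HK} for small data, can have any number of values at high voltage (Corollary \ref{many}).

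The main step is a Picone-type inequality for the Diesselhorst variable. In the limit it yields the differential inequalities that Conti, Terracini and Verzini \cite{CTV} found for strongly competing species. Wang and Zhang \cite{WZ} proved that those inequalities imply minimality; we give a direct argument which includes our boundary conditions. There is also a geometric precedent. For $\sigma(u)=e^{-u}$ the pair $(\varphi,\sqrt2e^{u/2})$ is a harmonic map into the hyperbolic half-plane, and high energy harmonic maps of surfaces into hyperbolic targets degenerate to maps into trees \cite{Wol}. Our proof needs only the monotonicity of $\sigma_n$.

Unlike \cite{HK}, we take the boundary potential to be constant on each electrode and impose no Dirichlet condition on $u$. We consider only solutions along which the conductivity is bounded away from zero, although not uniformly in $n$. Their stability in time is not discussed.

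Functions in $H^1=H^1(\Omega)$ are identified with their traces on $\dO$, and ``a.e.'' refers to the measure $dx+ds$ on $\overline\Omega$. We write $\|\cdot\|_r=\|\cdot\|_{L^r(\Omega)}$ and $v_\pm=\max(\pm v,0)$, and we fix $p>2$ such that $H^1$ embeds into $L^p(\Omega)$ and $L^p(\dO)$. The form
$$
q(v,\eta):=\int_\Omega\nabla v\cdot\nabla\eta+\int_\dO\beta v\eta,\qquad q(v):=q(v,v),
$$
is an equivalent scalar product on $H^1$.

\section{Existence of a weak solution}\label{sec:exist}

In Section \ref{sec:converse} we will need auxiliary contacts of finite conductance, so we include them in the definition of a solution. Let $\Lambda_i\supset\Gamma_i$ be disjoint compact subsets of $\dO$ with union $\Lambda$. Let $\varphi_0$ be a smooth function equal to $a_i$ on $\Lambda_i$, and let $\tau\geq0$. A \emph{$\tau$-state} is a pair $u,\varphi\in H^1\cap L^\infty$ with $u\geq0$, $\sigma(\|u\|_\infty)>0$ and $\varphi=\varphi_0$ on $\Gamma$, such that
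\begin{align}
\int_\Omega\sigma(u)\nabla\varphi\cdot\nabla\zeta+\tau\int_\Lambda(\varphi-\varphi_0)\zeta&=0
&&\forall\,\zeta\in H^1,\ \zeta=0\text{ on }\Gamma,\label{el}\\
\int_\Omega\nabla u\cdot\nabla\eta+\int_\dO\beta(u-u_1)\eta&=\int\eta\,dQ
&&\forall\,\eta\in H^1\cap L^\infty.\label{heat}
\end{align}
Here $Q$ is the Joule heat, a measure on $\overline\Omega$, and $P$ is the total power:
$$
dQ=\sigma(u)|\nabla\varphi|^2\,dx+\tau(\varphi-\varphi_0)^2\,1_\Lambda\,ds,\qquad P=Q(\overline\Omega).
$$
A \emph{state} is a $0$-state. It is a weak solution of \eqref{prob}, and the $\Lambda_i$ play no role for it. If $\sigma(u_*)=0$, every state is subcritical, that is, $\|u\|_\infty<u_*$.

For given $u$ the solution of \eqref{el} minimizes $P$. Therefore
\begin{equation}\label{basic}
a_1\leq\varphi\leq a_k,\qquad P\leq\int_\Omega\sigma(u)|\nabla\varphi_0|^2 .
\end{equation}
Taking $\zeta=(\varphi-\varphi_0)\eta$ in \eqref{el} we also get
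\begin{equation}\label{divform}
\int\eta\,dQ=\int_\Omega\sigma(u)\nabla\varphi\cdot\big(\eta\nabla\varphi_0-(\varphi-\varphi_0)\nabla\eta\big).
\end{equation}

\begin{theorem}\label{exist}
Let $\sigma\geq0$ be nonincreasing and Lipschitz on $[0,\infty)$ with $\sigma(\bar u_1)>0$, and let $\beta\in U_\cM$ be nonzero. Then a state exists. More generally, for every bounded continuous $T:L^2(\Omega)\to[0,\infty)$ there is a $\tau$-state with $\tau=T(u)$.
\end{theorem}

This applies at every voltage to the conductivities of \cite{HK}. As in \cite{Che,HK}, the point is that $\sigma$ changes by a bounded factor when the Diesselhorst variable changes by a bounded amount.

\begin{proof}
Let $\sigma_\eps=\max(\sigma,\eps)$. Given $0\leq\tilde u\in L^2(\Omega)$, solve \eqref{el} with the coefficients $\sigma_\eps(\tilde u)$ and $T(\tilde u)$. Then solve \eqref{heat} for $u\in H^1$, with the right side written as in \eqref{divform}. We have $u\geq0$, and the map $\tilde u\mapsto u$ is continuous with range bounded in $H^1$. As in \cite{HRS}, Schauder's theorem gives a fixed point. It suffices to show that $N:=\|u\|_\infty$ is finite and that $\sigma(N)>\eps$ for some $\eps$.

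Put $F(s)=\int_0^sdt/\sigma_\eps(t)$ and $G=F^{-1}$. Then $G'=\sigma_\eps\circ G$ is nonincreasing and $|(\ln G')'|\leq\mu$, where $\mu$ is the Lipschitz constant of $\sigma$. Let $\psi_i=F(u)+\frac12(\varphi-a_i)^2$. If $\eta$ vanishes on all $\Lambda_j$ with $j\neq i$, adding \eqref{heat} and \eqref{el} with $\zeta=(\varphi-a_i)\eta$ gives
$$
\int_\Omega\sigma_\eps(u)\nabla\psi_i\cdot\nabla\eta=-\int_\dO\beta(u-u_1)\eta .
$$
Set $b=\frac12(a_k-a_1)^2$ and $\Psi_i=\max(\psi_i,F(\bar u_1)+b)$. Where $\psi_i>F(\bar u_1)+b$ we have $u>\bar u_1$. Hence $\Psi_i$ is a subsolution of the Neumann problem for $\nabla\cdot(\sigma_\eps(u)\nabla\,\cdot\,)$ away from the $\Lambda_j$, $j\neq i$. After flattening the boundary and reflecting evenly, we may apply local boundedness and the weak Harnack inequality \cite[Theorems 8.17, 8.18]{GT} up to the boundary. Every point of $\overline\Omega$ has a neighborhood meeting at most one $\Lambda_i$, so $N<\infty$.

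Suppose that $\sigma(N)\leq\eps$ for all small $\eps$. Then $N\geq\bar u_1+c_0$ with $c_0>0$ independent of $\eps$. Put $\bar u=\max(u,\bar u_1)$, $N'=G(F(N)+2b)\leq N+2b\eps$ and $v_i=N'-G(\Psi_i)$. Since $F(\bar u)\leq\Psi_i\leq F(\bar u)+b$, we have
$$
0\leq G(\Psi_i)-\bar u\leq b\,\sigma_\eps(\bar u),\qquad
v_i\geq G(\Psi_i+b)-G(\Psi_i)\geq b\,e^{-2\mu b}\sigma_\eps(\bar u).
$$
Thus $v_i\leq N'-\bar u\leq(1+e^{2\mu b})v_i$. Moreover, away from the $\Lambda_j$, $j\ne i$, the function $v_i$ is a Neumann supersolution for the coefficient $\sigma_\eps(\bar u)/G'(\Psi_i)\in[1,e^{\mu b}]$. So $\overline\Omega$ has a finite relatively open cover on each member $O$ of which
$$
\int_O(N'-\bar u)\,dx\leq C\mathop{\rm ess\,inf}_O\,(N'-\bar u),
$$
with the cover and $C$ independent of $\eps$. As $\Omega$ is connected, these inequalities can be chained to give $\int_\Omega(N'-\bar u)\leq C(N'-N)\leq C\eps$. Since $N-u\leq(1+\bar u_1/c_0)(N-\bar u)$, we obtain $\int_\Omega(N-u)\leq C\eps$.

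Now $\sigma_\eps(u)\leq\eps+\mu(N-u)$, so $P\leq C\eps$ by \eqref{basic}. By \eqref{divform} the right side of \eqref{heat} tends to zero in the dual of $H^1$. Therefore $u$ converges to the harmonic function satisfying the Robin condition, which is at most $\bar u_1$. This is incompatible with $N\geq\bar u_1+c_0$ and $\int_\Omega(N-u)\to0$.
\end{proof}

\section{A priori estimates and compactness}\label{sec:apriori}

In this section and the next, $\beta_n\in U_\cM$ converge weakly-$*$ to $\beta\neq0$, and $(u_n,\varphi_n)$ are $\tau_n$-states for $\sigma_n$ and $\beta_n$. The sets $\Lambda_i$ are fixed, the numbers $\tau_n\geq0$ are arbitrary, and $n$ is large. Constants do not depend on $n$. For $c\in\R$ let $\Lambda^c$ be the union of those $\Lambda_j$ for which $a_j\neq c$.

\begin{lemma}\label{apriori}
The sequences $P_n$ and $\|u_n\|_{H^1}$ are bounded. Moreover,
\begin{gather}
\|(u_n-u_*)_+\|_2\to0,\qquad \int(u_n-u_*)_+\,dQ_n\to0,\label{over}\\
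\limsup_{n\to\infty}\int_{\{u_n>u_*-\delta\}}|\nabla u_n|^2\leq C\delta\qquad(0<\delta<u_*-\bar u_1),\label{layer}\\
Q_n\big(\{|\varphi_n-c|<\eps\}\setminus\Lambda^c\big)\leq C(c)\,\eps\qquad(c\in\R,\ \eps>0).\label{window}
\end{gather}
\end{lemma}

\begin{proof}
Since $\int_\dO\beta_n$ is bounded below, the forms $q$ built with $\beta_n$ are uniformly coercive. Test \eqref{heat} with $z=(u_n-u_*-\delta)_+$. By \eqref{divform} and the monotonicity of $\sigma_n$,
$$
C^{-1}\|z\|_{H^1}^2\leq\int z\,dQ_n\leq C\big(\sigma_n(u_*+\delta)P_n\big)^{1/2}\|z\|_{H^1}.
$$
For $\delta=1$ this gives $P_n=\int_\dO\beta_n(u_n-u_1)\leq C+CP_n^{1/2}$, so $P_n$ is bounded. Then $\|z\|_{H^1}\to0$ and $\int z\,dQ_n\to0$ for every $\delta>0$, which proves \eqref{over}. Testing with $u_n$ now bounds $\|u_n\|_{H^1}$. Testing with $(u_n-u_*+\delta)_+$, for which the boundary term is nonnegative, gives \eqref{layer}.

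For \eqref{window}, let $2\rho=\min\{|a_j-c|:a_j\neq c\}$. We may assume that $\eps<\rho/2$. Let $\gamma(y)=y$ for $|y|\leq\eps$ and $\gamma(y)=0$ for $|y|\geq\rho$, with $\gamma$ affine in between. Then $\zeta=\gamma(\varphi_n-c)$ vanishes on $\Gamma$, and we use it in \eqref{el}. Outside $[-\eps,\eps]$ we have $\gamma'\geq-2\eps/\rho$. On $\Lambda^c$ we have $|\zeta|\leq\eps|\varphi_n-\varphi_0|/\rho$. On $\Lambda\setminus\Lambda^c$ the product $(\varphi_n-\varphi_0)\zeta$ is nonnegative, and it equals $(\varphi_n-\varphi_0)^2$ where $|\varphi_n-c|<\eps$. Hence the left side of \eqref{window} is at most $2\eps P_n/\rho$.
\end{proof}

We call $Z=(z_a)_{a\in\R}$ a \emph{segregated family} if $0\leq z_a\in H^1$, $z_az_b=0$ for $a\neq b$, and $\sum_a\|z_a\|_{H^1}^2<\infty$. At most countably many $z_a$ are then nonzero, and $z:=\sum_az_a$ is an orthogonal series in $H^1$. Such a family is an $H^1$ map into the tree formed by half-lines, indexed by $a$, that are glued at the origin. The pointwise distance in this tree is
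$$
|W-Z|:=\sum_a|w_a-z_a|=w+z-2\sum_a\min(w_a,z_a)\in H^1 .
$$
Let $\cA$ be the class of segregated families with $z_a=0$ on $\Gamma_i$ whenever $a\neq a_i$.

\begin{lemma}\label{compact}
On a subsequence, there is $W\in\cA$ such that $u_n\to u_*-w$ weakly in $H^1$ and a.e., and $\varphi_n\to a$ a.e.\ on $\{w_a>0\}\subset\overline\Omega$ for every $a$. Furthermore,
\begin{equation}\label{dead}
|\nabla u_n|+\sigma_n(u_n)^{1/2}|\nabla\varphi_n|\to0\quad\text{in }L^1(\Omega\cap\{w=0\}).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $u_n\to u_*-w$ weakly in $H^1$, strongly in $L^2(dx+ds)$ and a.e. By \eqref{over}, $w\geq0$. For small $\delta>0$ the functions $v_n=(u_*-\delta-u_n)_+$ satisfy
$$
\|v_n\nabla\varphi_n\|_2^2\leq u_*^2P_n/\sigma_n(u_*-\delta)\to0 .
$$
So $v_n\varphi_n$ is bounded in $H^1$. By a diagonal argument in $\delta$, a subsequence of $\varphi_n$ converges a.e.\ on $\{w>0\}\subset\overline\Omega$ to some $\phi$. Put $\phi=0$ elsewhere.

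For bounded $\gamma\in C^1(\R)$ we have $\nabla(v_n\gamma(\varphi_n))=\gamma(\varphi_n)\nabla v_n+o(1)$ in $L^2$. The measure of $\{w=0,\ v_n>0\}$ tends to zero, so the weak limit is $\gamma(\phi)\nabla(w-\delta)_+$. Letting $\delta\to0$, we see that $w\gamma(\phi)\in H^1$, that its trace is given by the same formula, and that
$$
\nabla(w\gamma(\phi))=\gamma(\phi)\nabla w .
$$
These properties are preserved under bounded pointwise limits of $\gamma$, so they hold for all bounded Borel $\gamma$. In particular $w_I:=w1_I(\phi)\in H^1$ for all Borel sets $I\subset\R$.

Let $I$ be the set of those $a$ for which $\{w>0,\ \phi=a\}$ has zero volume; its complement is countable. For any $\eps>0$ we can split $I$ into finitely many Borel sets $I_j$ such that each $\{w_{I_j}>0\}$ has volume at most $\eps$. The H\"older and Sobolev inequalities give
$$
\|w_I\|_2^2=\sum_j\|w_{I_j}\|_2^2\leq C\eps^{1-2/p}\sum_j\|w_{I_j}\|_{H^1}^2\leq C\eps^{1-2/p}\|w\|_{H^1}^2 .
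$$
Thus $w_I=0$, and $w$ is the sum of the functions $w_a:=w_{\{a\}}$. As $\varphi_n=a_i$ on $\Gamma_i$, we have $W\in\cA$.

The claim about $\nabla u_n$ in \eqref{dead} follows from \eqref{layer}, because the measure of $\{w=0,\ u_n\leq u_*-\delta\}$ tends to zero. Next, $\sigma_n(u_n)|\nabla\varphi_n|^2=-\Delta u_n\to\Delta w$ in distributions, so $\Delta w$ is a finite nonnegative measure in $\Omega$. By lower semicontinuity, any weak $L^2$ limit point $e$ of $\sigma_n(u_n)^{1/2}|\nabla\varphi_n|$ satisfies $e^2\,dx\leq\Delta w$. If the Laplacian of a locally integrable function is a locally finite measure, then its absolutely continuous part vanishes a.e.\ on each level set of the function \cite[Theorem 1.1]{APR}. Hence $e=0$ a.e.\ on $\Omega\cap\{w=0\}$, which completes the proof of \eqref{dead}.
\end{proof}

\section{Derivation of the limit problem}\label{sec:limit}

Let $S:=\{x\in\dO\setminus\Gamma:\beta(x)>0\}$ be the part of the boundary that is cooled but electrically insulated. Our main result is the following; its proof occupies the two subsections below.

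\begin{theorem}\label{main}
Assume conditions 1--4. Let $\beta_n\in U_\cM$ converge weakly-$*$ to $\beta\neq0$, and let $(u_n,\varphi_n)$ be any states for $\sigma_n$ and $\beta_n$. Then there are a subsequence and $W\in\cA$ with the following properties.
\begin{romannum}
\item $u_n\to u_*-w$ strongly in $H^1$, and $\varphi_n\to a$ a.e.\ on $\{w_a>0\}$.
\item For every $Z\in\cA$,
\begin{equation}\label{minimal}
E(W)+q(|W-Z|)\leq E(Z)+4\sum_a\int_{S\cap\{w_a=0\}}\beta\omega z_a .
\end{equation}
In particular, $W$ minimizes $\sum_a\int_\Omega|\nabla w_a|^2$ among all segregated families with the same boundary values.
\item $\sigma_n(u_n)|\nabla\varphi_n|^2\to\Delta w$ as distributions in $\Omega$, and
$$
P_n\to\int_\dO\beta(\omega-w)>0 .
$$
If $u_1$ is constant, this limit equals $E(W)/\omega$.
\item If $\int_\Gamma\beta>0$, then $W\neq0$.
\end{romannum}
\end{theorem}

A component $w_a$ with $a\notin\{a_1,\dots,a_k\}$ is a cold region at a floating potential. We will see that such a region requires cooling on $S$.

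Part (ii) gives access to the following known regularity theorem \cite{GS,Sun,CTV,CL}; see also \cite[Sections 1 and 2]{OV}. It is not used in our proofs.

\begin{theorem}\label{regular}
Let $W\neq0$ be a segregated family that minimizes the Dirichlet integral for its boundary values. Then $w$ is locally Lipschitz in $\Omega$ and harmonic where it is positive, and locally only finitely many $w_a$ are nonzero. Outside a relatively closed set of Hausdorff dimension at most $d-2$, the set $\Sigma=\Omega\cap\{w=0\}$ is a smooth hypersurface, along which two phases meet with equal nonzero slopes.
\end{theorem}

Thus, when $W\neq0$, the limiting Joule heat inside $\Omega$ lies on $\Sigma$ and has surface density $2|\nabla w|$. Half of it flows to each side. Any remaining power is released at $\dO$.

\subsection{A Picone inequality for the Diesselhorst variable}

Fix a $\tau$-state with nonincreasing continuous $\sigma$, and numbers $c\in\R$ and $\kappa>0$. With $F(s)=\int_0^sdt/\sigma(t)$ put
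$$
y=\varphi-c,\qquad\psi=F(u)+\kappa+\frac{y^2}2,\qquad\theta=\frac{F(u)+\kappa}{\psi},\qquad\chi(y)=\frac{\kappa}{\kappa+y^2/2}.
$$
In a cold region $F(u)$ is small. There $\theta$ is close to $\chi(y)$, which for small $\kappa$ approximates the indicator function of the phase $c$.

\begin{lemma}\label{picone}
For every $0\leq\eta\in H^1\cap L^\infty$ vanishing on $\Lambda^c$,
\begin{multline}\label{pic}
\int_\Omega(2\theta-1)\nabla u\cdot\nabla\eta+\int_\dO\beta(u-u_1)(2\theta-1)\eta\\
\leq2\int\chi(y)\eta\,dQ+2\int_\Omega R\,\sigma(u)^{1/2}|\nabla\varphi||\nabla\eta| ,
\end{multline}
where $R=\sigma(u)^{1/2}(\theta-\chi(y))|y|$. Moreover,
\begin{equation}\label{rem}
0\leq\theta-\chi(y)\leq\frac{F(u)}\kappa,\qquad R^2\leq\min\Big\{2u,\ \frac{2uF(u)}\kappa,\ \sigma(u)y^2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\sigma$ for $\sigma(u)$. Test \eqref{heat} with $(2\theta-1)\eta$ and \eqref{el} with $2\theta y\eta$, and add. The second choice is allowed because $y\eta=0$ on $\Gamma$. Note also that $\varphi-\varphi_0=y$ on $\Lambda\setminus\Lambda^c$. Using
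$$
\nabla u+y\sigma\nabla\varphi=\sigma\nabla\psi,\qquad 2\nabla\theta=-\frac{2y}\psi\nabla\varphi+\frac{y^2}{\psi^2}\nabla\psi,
$$
we obtain
\begin{multline*}
\int_\Omega\big((2\theta-1)\nabla u+2\theta y\sigma\nabla\varphi\big)\cdot\nabla\eta+\int_\dO\beta(u-u_1)(2\theta-1)\eta\\
=-\int\eta\,dQ-2\int_\Omega\eta\,\sigma\nabla\psi\cdot\nabla\theta
=-\int_\Omega\eta\,\sigma\Big|\nabla\varphi-\frac y\psi\nabla\psi\Big|^2-\tau\int_\Lambda y^2\eta\leq0 .
\end{multline*}
Now split $\theta y=\chi(y)y+(\theta-\chi(y))y$. The second part gives the last term of \eqref{pic}. For the first part, test \eqref{el} with $\chi(y)y\eta$. Since $(y\chi)'\leq\chi$, this gives
$$
-\int_\Omega\chi(y)y\,\sigma\nabla\varphi\cdot\nabla\eta\leq\int\chi(y)\eta\,dQ ,
$$
and \eqref{pic} follows.

Finally, $\theta-\chi=(1-\chi)F(u)/\psi$, which gives the first part of \eqref{rem} and $R^2\leq\sigma y^2$. Monotonicity of $\sigma$ implies $\sigma(u)F(u)\leq u$. Together with $y^2\leq2\psi$, it yields $R^2\leq2uF(u)/\psi$, and hence the other two bounds.
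\end{proof}

\subsection{Passage to the limit}

Take any subsequence as in Lemma \ref{compact}. For $c\in\R$ define
$$
\widehat w_c=2w_c-w,\qquad B_c=\{x\in\dO:\varphi_n(x)\to c\},\qquad m_c=2\cdot1_{B_c}-1 .
$$
Up to null sets, $B_c\supset\dO\cap\{w_c>0\}$ and $B_{a_i}\supset\Gamma_i$, and $w=w_c$ on $B_c$.

\begin{lemma}\label{ineq}
For all $0\leq\eta\in H^1$ and $c\in\R$,
\begin{align}
q(w,\eta)&\leq\int_\dO\beta\omega\eta,\label{sub}\\
q(\widehat w_c,\eta)&\geq\int_\dO\beta\omega m_c\eta\qquad\text{if }\eta=0\text{ on }\Lambda^c.\label{super}
\end{align}
\end{lemma}

\begin{proof}
By truncation we may assume that $\eta$ is bounded. Inequality \eqref{sub} is the limit of \eqref{heat}, since $Q_n\geq0$. To prove \eqref{super}, we let $n\to\infty$ in \eqref{pic} with $\kappa$ fixed.

By \eqref{rem}, $R_n$ is uniformly bounded: use the first bound where $u_n\leq u_*+1$ and the third elsewhere. Since $F_n(s)\leq s/\sigma_n(s)\to0$ for $s<u_*$, we have $F_n(u_n)\to0$ a.e.\ on $\{w>0\}$. So on this set $R_n\to0$ and $\theta_n\to\chi(\phi-c)$ a.e., where $\phi=\lim\varphi_n$. On $\{w=0\}$ the functions in \eqref{dead}, being bounded in $L^2$, tend to zero weakly in $L^2$ even after multiplication by uniformly bounded factors. It follows that the last term of \eqref{pic} tends to zero, and that
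$$
\int_\Omega(2\theta_n-1)\nabla u_n\cdot\nabla\eta\to-\int_\Omega(2\chi(\phi-c)-1)\nabla w\cdot\nabla\eta .
$$
By \eqref{window} with $\eps=\kappa^{1/3}$, we have $\int\chi(\varphi_n-c)\eta\,dQ_n\leq C(\eps+\kappa/\eps^2)\leq C\kappa^{1/3}$.

On the boundary, $u_n-u_1\to\omega-w$ in $L^2(\dO)$. Also $1\geq\theta_n\geq\chi(\varphi_n-c)\to1$ on $B_c$, and $2\theta_n-1\geq-1$ everywhere. As $\omega>0$, the lower limit of the boundary term in \eqref{pic} is at least
$$
\int_{\dO\cap\{w>0\}}\beta(\omega-w)(2\chi(\phi-c)-1)\eta+\int_{\dO\cap\{w=0\}}\beta\omega m_c\eta .
$$
Now let $\kappa\to0$. Then $\chi(\phi-c)\to1_{\{\phi=c\}}$, and we arrive at
$$
-\int_\Omega\nabla\widehat w_c\cdot\nabla\eta+\int_\dO\beta(\omega m_c-\widehat w_c)\eta\leq0,
$$
which is \eqref{super}.
\end{proof}

{\it Proof of Theorem \ref{main}.}
Here $\tau_n=0$ and $\Lambda_i=\Gamma_i$, and $W$ is given by Lemma \ref{compact}. We may take $\eta=w_a$ in \eqref{sub}, and also in \eqref{super} with $c=a$. Both left sides equal $q(w_a)$. Therefore
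\begin{equation}\label{balance}
q(w_a)=\int_\dO\beta\omega w_a,\qquad q(w)=\int_\dO\beta\omega w .
\end{equation}
Testing \eqref{heat} with $u_n-u_*$ and using \eqref{over} and \eqref{balance}, we get
$$
\limsup_{n\to\infty}\int_\Omega|\nabla u_n|^2\leq\int_\dO\beta(\omega-w)w=\int_\Omega|\nabla w|^2 .
$$
So the convergence is strong, and (i) is proved.

Let $Z\in\cA$. On $\{z_a>0\}$ we have $|W-Z|=|\widehat w_a-z_a|$ and $w=|\widehat w_a|$, while on $\{z=0\}$ we have $|W-Z|=w$. Gradients of Sobolev functions agree a.e.\ where the functions agree. Hence
$$
q(|W-Z|)=q(w)+q(z)-2\sum_aq(\widehat w_a,z_a).
$$
Apply \eqref{super} with $c=a$ and $\eta=z_a$. On the set $\{\beta z_a>0\}$, the value $m_a=-1$ can occur only in $S\cap\{w_a=0\}$. Thus
$$
q(|W-Z|)\leq q(w)+q(z)-2\int_\dO\beta\omega z+4\sum_a\int_{S\cap\{w_a=0\}}\beta\omega z_a .
$$
By \eqref{balance}, the first three terms on the right add up to $E(Z)-E(W)$. This proves \eqref{minimal}. If $Z=W$ on $\dO$, the last sum vanishes and the boundary terms of $E(Z)$ and $E(W)$ coincide, which gives the rest of (ii).

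The limits in (iii) follow from \eqref{heat}, and $E(W)=\int_\dO\beta\omega(\omega-w)$ by \eqref{balance}. Suppose that $\int_\dO\beta(\omega-w)=0$. Applying \eqref{sub} to $\|\eta\|_\infty\pm\eta$ shows that it is an equality for all bounded $\eta\in H^1$. The maximum principle then gives $w\geq\omega_0:=u_*-\bar u_1>0$. Each function $\min(w_a,\omega_0)\in H^1$ takes only the values $0$ and $\omega_0$, and so it is constant. A single phase is therefore positive on all the electrodes, contrary to $W\in\cA$.

Finally, let $W=0$. Then \eqref{super} with $c=a_i$ and $\eta=(1-{\rm dist}(x,\Gamma_i)/\eps)_+$ gives $\int_{\Gamma_i}\beta\omega\leq0$ as $\eps\to0$. This proves (iv). \endproof

\section{Uniqueness of the limit and optimal control}\label{sec:control}

When heat leaves only through the electrodes, the last term of \eqref{minimal} disappears and the limit is completely determined.

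\begin{theorem}\label{unique}
Let $\beta\in U_\cM$ be nonzero and vanish off $\Gamma$. Then $E$ has exactly one minimizer $W[\beta]$ in $\cA$, and $W[\beta]\neq0$. Its components other than $w_{a_1},\dots,w_{a_k}$ vanish, and these $k$ functions do not depend on the numbers $a_i$. In Theorem \ref{main} the whole sequence $u_n$ converges in $H^1$ to $u_*-w[\beta]$.
\end{theorem}

\begin{proof}
By Theorem \ref{exist} with $\sigma_n(s)=n(u_*-s)_+$, at least one limit $W$ as in Theorem \ref{main} exists. Since $S$ is a null set, every such limit satisfies $E(W)+q(|W-Z|)\leq E(Z)$ for all $Z\in\cA$. So it is the unique minimizer, and the whole sequence converges. It is nonzero by part (iv). If $a\notin\{a_1,\dots,a_k\}$, then $\beta w_a=0$ on $\dO$, and \eqref{balance} gives $w_a=0$. The remaining minimization over $k$-tuples does not involve the $a_i$.
\end{proof}

Let $U\subset U_\cM$ be a nonempty weakly-$*$ closed set of controls that vanish off $\Gamma$, with $0\notin U$. Since we do not assume that states are unique, we let $J_n$ be the infimum of \eqref{cost} over all $\beta\in U$ and all states for $\sigma_n$ and $\beta$. Put
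$$
J_\infty(\beta)=\int_\Omega(u_*-w[\beta])\,dx+\int_\Gamma\beta^2\,ds .
$$

\begin{corollary}\label{control}
Let each $\sigma_n$ be Lipschitz. Then $J_\infty$ attains its minimum on $U$, and $J_n\to\min_UJ_\infty$. If $\beta_n\in U$ and corresponding states satisfy $J(\beta_n,u_n)-J_n\to0$, then every weak-$*$ limit point of $\beta_n$ minimizes $J_\infty$.
\end{corollary}

\begin{proof}
For large $n$, states exist for all $\beta\in U$ by Theorem \ref{exist}. Theorem \ref{unique} with a fixed control gives $\limsup J_n\leq\inf_UJ_\infty$. Every subsequence of $\beta_n$ has a further subsequence converging weakly-$*$ to some $\beta\in U$. Along it, Theorem \ref{unique} and weak lower semicontinuity of the $L^2$ norm give $J_\infty(\beta)\leq\liminf J_n$. The claims follow from these two inequalities.
\end{proof}

\section{Existence of states with a prescribed limit}\label{sec:converse}

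Now let $k=2$, and let $\beta\in U_\cM$ be any nonzero control. A family in $\cA$ with only the phases $a_1,a_2$ is the same as a function $h=w_{a_2}-w_{a_1}$ in
$$
\cK=\{h\in H^1:\ h\leq0\text{ on }\Gamma_1,\ h\geq0\text{ on }\Gamma_2\}.
$$
Its energy is $E(h)=\int_\Omega|\nabla h|^2+\int_\dO\beta(|h|-\omega)^2$. This functional need not be convex on $\cK$ when $S$ has positive measure.

A \emph{piece} of a nonnegative $z\in H^1$ is a function $v\in H^1$ with $0\leq v\leq z$ and $v(z-v)=0$. Note that $\|v\|_{H^1}\leq\|z\|_{H^1}$. We say that $z$ is \emph{attached} to $\Gamma_i$ if its only piece vanishing on $\Gamma_i$ is zero. This is the Sobolev form of the requirement that every component of $\{z>0\}$ reach the electrode.

\begin{theorem}\label{converse}
Assume conditions 1--4 with $k=2$, and let each $\sigma_n$ be Lipschitz. Let $h^*$ be a strict local minimizer of $E$ in $\cK$ with respect to the $H^1$ norm. Suppose that $h^*_-$ is attached to $\Gamma_1$ and $h^*_+$ is attached to $\Gamma_2$. Then for all large $n$ there are states $(u_n,\varphi_n)$ for $\sigma_n$ and $\beta$ such that $u_n\to u_*-|h^*|$ in $H^1$.
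\end{theorem}

\begin{proof}
We enclose $h^*$ between two barriers, add contacts that are switched on when the temperature is too high for the barriers, and show that for large $n$ they stay off.

{\it Step 1. Barriers.} Let $\cB\subset\cK$ be a closed ball about $h^*$ on which $h^*$ is the only minimizer of $E$. For $t\in\R$ let $h_t$ minimize over $\cB$ the functional
$$
E_t(h)=q(h)-2\int_\Gamma\beta\omega|h|-2\int_S\beta\omega|h+t| .
$$
The difference $E_0-E$ is constant, $|E_t-E_0|\leq C|t|$, and the boundary integrals are weakly continuous. So, as $t\to0$, we have $h_t\rightharpoonup h^*$ and $q(h_t)\to q(h^*)$; that is, $h_t\to h^*$ in $H^1$. For small $\delta>0$ the functions
$$
\overline h=\max(h_\delta,h_{-\delta}),\qquad \underline h=\min(h_\delta,h_{-\delta})
$$
are therefore close to $h^*$ as well. Since $|s+\delta|-|s-\delta|$ is nondecreasing in $s$,
$$
E_\delta(\overline h)+E_{-\delta}(\underline h)\leq E_\delta(h_\delta)+E_{-\delta}(h_{-\delta}).
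$$
Thus $\overline h$ minimizes $E_\delta$ and $\underline h$ minimizes $E_{-\delta}$ over $\cB$. Put
$$
z_1=\overline h_-,\qquad z_2=\underline h_+,\qquad z=z_1+z_2,\qquad S_i=S\cap\{z_i\geq\delta\}.
$$
Then $z_1z_2=0$, so we may take $S_1,S_2$ to be disjoint Borel sets, and $z_1=0$ on $\Gamma_2\cup S_2$. Let $\overline m=-1$ on $\Gamma_1\cup S_1$ and $\overline m=1$ on the rest of $\dO$. On $S$ we have $|h+\delta|\geq\overline m(h+\delta)$, with equality for $h=\overline h$. On $\Gamma$ we have $|h|=\overline mh$ for all $h\in\cK$. Minimality of $\overline h$ therefore gives
\begin{equation}\label{vi}
q(\overline h,\eta)\geq\int_\dO\beta\omega\overline m\eta\qquad\text{whenever }\overline h+\eta\in\cK .
\end{equation}

We claim that $z_1$ is attached to $\Gamma_1$ for small $\delta$. Otherwise, for a sequence $\delta\to0$, it has a nonzero piece $v$ vanishing on $\Gamma_1$. Any weak limit point of these $v$ is a piece of $h^*_-$ vanishing on $\Gamma_1$, so $v\rightharpoonup0$. The function $\widetilde h=\overline h+2v\in\cK$ has the same modulus, norm and weak limit as $\overline h$. Hence $\widetilde h\to h^*$ strongly. Since $|\widetilde h+\delta|\geq|\overline h+\delta|$, it also minimizes $E_\delta$ over $\cB$. Then $\overline h$ and $\widetilde h$ are both harmonic, so $v$ is harmonic and $v>0$ in $\Omega$. This forces $\overline h=-v$ and $h^*=0$. But $0$ is not a local minimizer, since $E(th)<E(0)$ for small $t>0$ whenever $h\in\cK$ and $\int_\dO\beta|h|>0$. The claim follows. In the same way $z_2$ is attached to $\Gamma_2$. We fix such a $\delta$ until the end of Step 4.

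{\it Step 2. Comparison.} By a \emph{limit} we mean a family $W$, with its sets $B_c$, obtained through Lemma \ref{compact} from $\tau_n$-states with $\beta_n=\beta$ and $\Gamma_i\subset\Lambda_i\subset\Gamma_i\cup S_i$. Write $w_i=w_{a_i}$ and $A_i=S_i\setminus B_{a_i}$, so that $w_i=0$ on $A_i$, and let $|A_i|$ be its surface measure. We claim that there is $\eps_0>0$, independent of the $\Lambda_i$, such that every limit with $|A_1|,|A_2|\leq\eps_0$ satisfies
\begin{equation}\label{trap}
z\leq w\leq\max(\overline h_+,\underline h_-).
\end{equation}

Let $h=w-2w_1=-\widehat w_{a_1}\in\cK$, and write
$$
\eta:=(h-\overline h)_+=\eta_1+\eta_2,\qquad\eta_1=(z_1-w_1)_+,\quad\eta_2=(h_+-\overline h_+)_+ .
$$
The function $\eta_1$ vanishes on $\Lambda_2$, so it can be used in \eqref{super} with $c=a_1$. The function $\eta_2$ vanishes on $\{w_1>0\}$ and on $B_{a_1}$. So $q(h,\eta_2)=q(w,\eta_2)$, and we use $\eta_2$ in \eqref{sub}. Together these give $q(h,\eta)\leq-\int_\dO\beta\omega m_{a_1}\eta$. Subtracting \eqref{vi}, we find
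$$
q(\eta)=q(h-\overline h,\eta)\leq-\int_\dO\beta\omega(m_{a_1}+\overline m)\eta\leq2\int_{A_1}\beta\omega\eta .
$$
On $A_1$ we have $\eta\geq z_1\geq\delta$. By the trace and H\"older inequalities,
$$
\delta|A_1|^{1/p}\leq\|\eta\|_{L^p(\dO)}\leq C|A_1|^{1-1/p}.
$$
As $p>2$, a sufficiently small $|A_1|$ must be zero, and then $\eta=0$. This means that $w_1\geq z_1$ and $w-w_1\leq\overline h_+$. By symmetry, $w_2\geq z_2$ and $w-w_2\leq\underline h_-$. Since $w_1w_2=0$, we obtain \eqref{trap}.

{\it Step 3. The temperature detects the phases.} There is $\rho>0$ such that every limit with $\|(z-w)_+\|_2\leq\rho$ has $|A_1|,|A_2|\leq\eps_0$. To see this, consider any sequence of limits with $\|(z-w)_+\|_2\to0$. By \eqref{sub} with $\eta=w$, the functions $w$ are bounded in $H^1$. Hence so are
$$
v=\min(z_1,w-w_1),\qquad v'=\min(z_1,w_1).
$$
We have $vv'=0$, $v+v'=\min(z_1,w)\to z_1$ in $L^2(\Omega)$, and $v=0$ on $\Gamma_1$. Any weak limit point of $v$ is thus a piece of $z_1$ vanishing on $\Gamma_1$, and so is zero. Therefore $v'\to z_1$ weakly in $H^1$ and strongly in $L^2(\dO)$. Since $z_1-v'\geq\delta$ on $A_1$, we get $|A_1|\to0$. Likewise $|A_2|\to0$.

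{\it Step 4. Feedback.} Choose compact sets $\Lambda_i$ with $\Gamma_i\subset\Lambda_i\subset\Gamma_i\cup S_i$ and $|S_i\setminus\Lambda_i|\leq\eps_0$. They are disjoint. Define
$$
D(u)=\|(z+u-u_*)_+\|_2,\qquad T_n(u)=n\min\big\{1,\,(2D(u)/\rho-1)_+\big\}.
$$
For large $n$, Theorem \ref{exist} provides $\tau_n$-states with $\tau_n=T_n(u_n)$. Consider any subsequence with a limit $W$, so that $D(u_n)\to\|(z-w)_+\|_2$. If this number is at most $\rho$, then $|A_i|\leq\eps_0$ by Step 3. If it exceeds $\rho$, then eventually $\tau_n=n$, and
$$
\int_{\Lambda_i}(\varphi_n-a_i)^2\leq P_n/n\to0 .
$$
On a further subsequence $\Lambda_i\subset B_{a_i}$ up to a null set, and again $|A_i|\leq\eps_0$. In both cases \eqref{trap} holds, and in particular $(z-w)_+=0$.

It follows that $D(u_n)\to0$ along the whole sequence. Hence $\tau_n=0$ for large $n$, and the pairs $(u_n,\varphi_n)$ are states, all of whose limits satisfy \eqref{trap}.

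Both bounds in \eqref{trap} tend to $|h^*|$ in $L^2(\Omega)$ as $\delta\to0$. Letting $\delta$ decrease slowly enough with $n$, we obtain states with $u_n\to u_*-|h^*|$ in $L^2(\Omega)$. By Theorem \ref{main}(i) the convergence takes place in $H^1$.
\end{proof}

\begin{corollary}\label{many}
Let $u_1$ be constant, $d\geq2$ and $\ell\geq1$. There are a cylinder $\Omega\subset\R^d$, with its end faces as electrodes, and a control $\beta\in U_\cM$ with the following property. For every sequence of Lipschitz conductivities satisfying condition 4, problem \eqref{prob} has at least $\ell$ distinct states for all large $n$.
\end{corollary}

\begin{proof}
Let $\Omega=(0,\ell L)\times\Omega'$, where $\Omega'$ is the unit ball of $\R^{d-1}$ and $L$ is large. Let $R_0=\Gamma_1$ and $R_\ell=\Gamma_2$ be the end faces, and let $R_j=[jL-1,jL+1]\times\partial\Omega'$ for $0<j<\ell$. Put $\beta=\cM$ on these sets and $\beta=0$ elsewhere.

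Fix $l\in\{1,\dots,\ell\}$. Let $m=-1$ near the slabs $\{|x_1-jL|\leq1\}$ with $j<l$, and $m=1$ near those with $j\geq l$. Let $h$ minimize
$$
\widetilde E(h)=\int_\Omega|\nabla h|^2+\int_\dO\beta(h-m\omega)^2
$$
over $H^1$. A piecewise linear function of $x_1$ shows that $\widetilde E(h)\leq C/L$. Near each slab, $|h-m\omega|$ is a Neumann subsolution with $L^2$ norm $O(L^{-1/2})$. By local boundedness, $mh\geq\omega/2$ on all the slabs once $L$ is large. In particular $h\in\cK$. By the maximum principle between the slabs,
\begin{equation}\label{signs}
h\leq-\omega/2\ \text{ for }x_1\leq(l-1)L+1,\qquad h\geq\omega/2\ \text{ for }x_1\geq lL-1 .
\end{equation}

For $g\in\cK$ we have $E(g)=\widetilde E(g)-4\int_\dO\beta\omega(mg)_-$. On the sets $R_j$ we have $(mg)_-\leq C|g-h|^p$, because $mh\geq\omega/2$ there. Hence
$$
E(g)-E(h)\geq q(g-h)-C\|g-h\|_{H^1}^p,
$$
and $h$ is a strict local minimizer of $E$.

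Let $v$ be a piece of $h_-$ vanishing on $\Gamma_1$. On the first region in \eqref{signs}, which is connected, $\min(v,\omega/2)$ takes only the values $0$ and $\omega/2$. So $v=0$ there, and clearly $v=0$ on the second region. Thus $\beta v=0$ on $\dO$, and testing the equation for $h$ with $v$ gives $\nabla v=0$. Therefore $v=0$, and $h_-$ is attached to $\Gamma_1$. In the same way $h_+$ is attached to $\Gamma_2$.

Theorem \ref{converse} now applies for each $l$. The $\ell$ limits $u_*-|h|$ are distinct, since by \eqref{signs} the zero set of $h$ is nonempty and lies between the slabs $l-1$ and $l$.
\end{proof}

In particular, for every Lipschitz nonincreasing law that is positive below $u_*$ and zero above it, this cylinder has at least $\ell$ subcritical steady states at all sufficiently high voltages.

\end{document}
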